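\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\orth}{orth}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tail}{tail}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\X}{\vec{X}}
\newcommand{\Y}{\vec{Y}}
\newcommand{\Z}{\vec{Z}}
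\newcommand{\Q}{\vec{Q}}
\newcommand{\x}{\vec{x}}
\newcommand{\e}{\vec{e}}

\title{Global Lanczos with a jointly optimal polynomial and low-rank error correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of $\trace(f(A))$, for a symmetric matrix $A$, after $m$ steps of global Lanczos started from the identity. Rinelli, Simunec, and Vermeiren correct the resulting quadrature rule by sampling a Hermite interpolation remainder, and they bound the variance when $f^{(2m)}$ has constant sign. We construct an unbiased correction that competes with all polynomials of degree $2m$ and all matrices of rank $k$ simultaneously. With $8k+O(\log(2m))$ products with $f(A)$, its variance is at most $\frac2k\min_{q,L}\norm{f(A)-q(A)-L}_F^2$, for every $A$ and every $f$. Although this minimization is nonconvex, the method only orthogonalizes a block Krylov basis and solves one linear least squares problem. Under the sign condition, for Gaussian test vectors, and up to a constant factor and a logarithmic term in the budget, it is at least as accurate on every matrix as each of the three Hermite corrections. On some matrices, all three have a variance that is larger by a factor exponential in $m$. We also prove a tail bound and show that the variance bound is asymptotically sharp.
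\end{abstract}

\noindent\textbf{Key words.} trace estimation, matrix functions, global Lanczos, control variates, deflation

\noindent\textbf{MSC codes.} 65F60, 65F50, 65C05

\section{Introduction}

Let $A\in\R^{n\times n}$ be symmetric with eigenvalues $\lambda_1,\dots,\lambda_n$, and let $f$ be a real function on its spectrum. We want to estimate
\[
\trace(f(A))=\sum_{i=1}^n f(\lambda_i)
\]
without diagonalizing $A$. Log-determinants~\cite{CK} and network indices~\cite{EH} are typical examples.

The estimator of Girard~\cite{Girard} and Hutchinson~\cite{Hutchinson} has a variance governed by the Frobenius norm of the matrix to which it is applied. It therefore pays to subtract a matrix of known trace first. One possibility is a matrix of low rank, as in \texttt{Hutch++} by Meyer, Musco, Musco, and Woodruff~\cite{MMMW}, and in \texttt{XTrace} and \texttt{XNysTrace} by Epperly, Tropp, and Webber~\cite{ETW}. Chen and Hallman~\cite{CH} observed that, for a matrix function, a whole block Krylov subspace can be deflated at little extra cost in matrix-vector products.

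Another possibility is a polynomial in $A$. Hallman and Troester~\cite[Section~5.4]{HT} fit the coefficients of a quadratic control variate by regression, and exact low-order moments are used in spectral density computations; see~\cite{Drabold} and the references therein. In lattice quantum chromodynamics, polynomial subtraction has been combined with deflation for $f(x)=x^{-1}$~\cite{LMWW,Luke}. The related task of finding a near-best approximation from a general $D$-dimensional linear family of matrices was studied by Amsel et al.~\cite{Amsel}, who use about $\sqrt D$ matrix-vector products.

Our starting point is the work of Rinelli, Simunec, and Vermeiren~\cite{RSV}. For sparse $A$, they run $m$ steps of global Lanczos~\cite{BRRS} from the identity matrix. They show that the error of the resulting approximation $\psi_m^{GL}$ is the trace of $M=f(A)-h_m(A)$, where $h_m$ is the Hermite interpolant of $f$ at the Ritz values. Estimating $\trace(M)$ gives their methods \texttt{GLHutch}, \texttt{GLXTrace}, and \texttt{GLXNysTrace}. Their variance bound requires $f^{(2m)}$ to have constant sign. It also contains the factor $\max\abs{f-h_m}$, which they estimate heuristically for well spread Ritz values. They leave open how to predict which of the three corrections is best for a given problem.

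In this paper, we introduce a correction, \texttt{GLJoint}, whose variance is controlled by
\begin{equation}\label{eq:tau}
\tau_k:=\min_{\deg q\le 2m}\ \min_{\rank L\le k}\norm{f(A)-q(A)-L}_F ,
\end{equation}
the size of the smallest remainder that the two kinds of subtraction can leave together. Our main result is Theorem~\ref{thm:main}. It implies that $8k+O(\log(2m))$ products with $f(A)$ give an unbiased estimate $\widehat\psi$ with
\[
\Var[\widehat\psi]\le \frac{2}{k}\,\tau_k^2 ,
\]
with no assumption on $f$, on the spectrum, or on the Ritz values. To our knowledge, no earlier trace estimator has a guarantee relative to the joint minimum~\eqref{eq:tau}.

The difficulty is that~\eqref{eq:tau} is a polynomial regression problem with $k$ outliers. The best polynomial depends on which eigenvalues are discarded, and conversely. We avoid identifying the outliers by deflating a single subspace that is adequate for all polynomials at once. What remains is a linear least squares problem in $2m+1$ unknowns, and we show that $O(\log(2m))$ random vectors suffice to solve it to within a constant factor.

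Section~\ref{sec:GL} recalls the results of~\cite{RSV} and extends their error formula. Section~\ref{sec:correction} presents the method with its variance and tail bounds. Section~\ref{sec:comparison} compares it with the three Hermite corrections, matrix by matrix, and shows that the bound is sharp.

\subsection{Notation}
We write $\sigma(A)$ for the spectrum, $\norm{\cdot}_2$, $\norm{\cdot}_F$, $\norm{\cdot}_*$ for the spectral, Frobenius, and nuclear norms, and $\tail_k(B)=\min_{\rank L\le k}\norm{B-L}_F$. The polynomials of degree at most $d$ form the space $\poly_d$, and $E_d(f,K)=\inf_{q\in\poly_d}\sup_K\abs{f-q}$. By the Eckart--Young theorem,
\begin{equation}\label{eq:trimmed}
\tau_k^2=\min_{\abs{S}\le k}\ \min_{q\in\poly_{2m}}\ \sum_{i\notin S}\big(f(\lambda_i)-q(\lambda_i)\big)^2 .
\end{equation}
Expectation and variance are $\Ex$ and $\Var$. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. For symmetric $B$ and Gaussian $\Z\in\R^{n\times s}$, Hutchinson's estimator $\trace^H_s(B)=\frac1s\trace(\Z^TB\Z)$ is unbiased and has variance $\frac2s\norm{B}_F^2$. We assume exact arithmetic throughout.

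\section{Trace estimation with full-size global Lanczos}\label{sec:GL}

\subsection{Gauss quadrature and the Hermite remainder}
Starting from $\vec V_0=0$ and $\vec V_1=I_n/\sqrt n$, the recurrence
\[
\beta_{j+1}\vec V_{j+1}=A\vec V_j-\alpha_j\vec V_j-\beta_j\vec V_{j-1},\qquad j=1,\dots,m,
\]
generates matrices that are orthonormal in the Frobenius inner product. We assume $m\ge1$ and that no breakdown occurs, since a breakdown gives the exact trace. Let $T_m$ be the symmetric tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_m$ and off-diagonal $\beta_2,\dots,\beta_m$. The polynomial $\omega(x)=\det(xI-T_m)$, whose zeros are the Ritz values, is the monic orthogonal polynomial of degree $m$ for the measure $\sum_i\delta_{\lambda_i}$, and
\begin{equation}\label{eq:omega}
\omega(A)=\sqrt n\,\beta_2\cdots\beta_{m+1}\vec V_{m+1}.
\end{equation}
The approximation $\psi_m^{GL}=n\,\e_1^Tf(T_m)\e_1$ is the Gauss rule for this measure, so it is exact on $\poly_{2m-1}$~\cite{BRRS}.

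For smooth $f$, let $h_m\in\poly_{2m-1}$ match $f$ and $f'$ at the Ritz values, and put $\eta_m=f-h_m$ and $M=\eta_m(A)$. By~\cite[Theorem~2.6]{RSV},
\begin{equation}\label{eq:hermite}
\trace(f(A))-\psi_m^{GL}=\trace(M).
\end{equation}
We say that the \emph{sign condition} holds if $f$ is $C^{2m}$, with $f^{(2m)}$ of constant sign, on a neighborhood of an interval $[a,b]\supset\sigma(A)$. In that case $M$ is semidefinite and
\begin{equation}\label{eq:old}
\norm{M}_F^2\le 2n\,\max_{[a,b]}\abs{\eta_m}\cdot E_{2m-1}(f,[a,b]);
\end{equation}
see~\cite[Propositions~4.1 and~4.2]{RSV}. This is the bound that we improve.

\subsection{Exact error formulation}
Formula~\eqref{eq:hermite} is the case $q=h_m$, with no deflation, of the following identity. The coefficient $\beta_{m+1}$ provides one more degree for free.

\begin{lemma}\label{lem:identity}
Let $q\in\poly_{2m}$, let $c$ be its coefficient of $x^{2m}$, and let $\Q$ have orthonormal columns. Set $R=f(A)-q(A)$, $\Pi=I-\Q\Q^T$, and
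\begin{equation}\label{eq:psi}
\psi_m[q,\Q]:=n\,\e_1^Tq(T_m)\e_1+n\,c\,(\beta_2\cdots\beta_{m+1})^2+\trace(\Q^TR\Q).
\end{equation}
Then $\trace(f(A))-\psi_m[q,\Q]=\trace(\Pi R\Pi)$.
\end{lemma}
\begin{proof}
The Gauss rule is exact for $q-c\,\omega^2\in\poly_{2m-1}$, and $\omega(T_m)=0$. Together with~\eqref{eq:omega}, this shows that the first two terms of~\eqref{eq:psi} add up to $\trace(q(A))$. Finally, $\trace(R)=\trace(\Q^TR\Q)+\trace(\Pi R\Pi)$.
\end{proof}

\section{Stochastic error correction}\label{sec:correction}

\subsection{Method}
Algorithm~\ref{alg:joint} uses three independent blocks of test vectors. The first determines $\Q$, the second determines $q$, and the third estimates the error in Lemma~\ref{lem:identity}. The deflation of a block Krylov subspace follows Chen and Hallman~\cite{CH}. The property that we need is
\begin{equation}\label{eq:annihilate}
\Pi\,(f(A)-q(A))\,\X=0\qquad\text{for every } q\in\poly_{2m}.
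\end{equation}
The \emph{budget} of the method, that is, its number of products with $f(A)$, is $s=2s_1+s_2+s_3$; see Section~\ref{subsec:implementation}.

\begin{algorithm}[ht]
\caption{\texttt{GLJoint}}\label{alg:joint}
\begin{algorithmic}[1]
\REQUIRE Symmetric $A\in\R^{n\times n}$, function $f$, steps $m$, block sizes $s_1\ge0$ and $s_2,s_3\ge1$
\STATE Compute $T_m$ and $\beta_{m+1}$ by full-size global Lanczos
\STATE Draw independent Gaussian $\X\in\R^{n\times s_1}$, $\Y\in\R^{n\times s_2}$, $\Z\in\R^{n\times s_3}$
\STATE $\Q=\orth[\X,A\X,\dots,A^{2m}\X,f(A)\X]$, \ $\Pi=I-\Q\Q^T$ \quad ($\Pi=I$ if $s_1=0$)
\STATE Find $\widehat q\in\poly_{2m}$ minimizing $\norm{(f(A)-q(A))\Pi\Y}_F$, and let $R=f(A)-\widehat q(A)$
\RETURN $\widehat\psi=\psi_m[\widehat q,\Q]+\frac1{s_3}\trace(\Z^T\Pi R\Pi\Z)$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical aspects}
Gaussian matrices are orthogonally invariant, so in the proofs of this subsection we take $A=\diag(\lambda_1,\dots,\lambda_n)$. We first show that, after the deflation, the linear problem
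\[
\Delta(\Pi):=\min_{q\in\poly_{2m}}\norm{(f(A)-q(A))\Pi}_F
\]
has a value at most comparable to $\tau_k$. The proof is the range finder argument of Halko, Martinsson, and Tropp~\cite{HMT}, applied through~\eqref{eq:annihilate} to a polynomial that the algorithm never computes.

\begin{lemma}\label{lem:deflation}
If $0\le k\le s_1-2$, then $\displaystyle \Ex[\Delta(\Pi)^2]\le\frac{s_1-1}{s_1-k-1}\,\tau_k^2$.
\end{lemma}
\begin{proof}
Let $S$ and $q$ attain the minimum in~\eqref{eq:trimmed}. Split $f(A)-q(A)$ into the columns $B_1$ indexed by $S$ and the remaining columns $B_2$, so that $\norm{B_2}_F=\tau_k$. Split the rows of $\X$ accordingly into $\X_1$ and $\X_2$. Almost surely $\X_1\X_1^\dagger=I$, so~\eqref{eq:annihilate} gives $\Pi B_1=-\Pi B_2\X_2\X_1^\dagger$. Hence
\begin{equation}\label{eq:structural}
\Delta(\Pi)^2\le\norm{\Pi B_2}_F^2+\norm{\Pi B_1}_F^2\le\tau_k^2+\norm{B_2\X_2\X_1^\dagger}_F^2 .
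\end{equation}
Since $\X_1$ and $\X_2$ are independent, the last term has expectation $\tau_k^2\,\Ex\norm{\X_1^\dagger}_F^2$. The mean of the inverse Wishart distribution gives $\Ex\norm{\X_1^\dagger}_F^2=\abs S/(s_1-\abs S-1)\le k/(s_1-k-1)$.
\end{proof}

Line 4 of the algorithm solves this linear problem with random weights. The weights are dependent, because $\Pi$ mixes the rows of $\Y$. The first part of the next lemma uses only their marginal distributions.

\begin{lemma}\label{lem:fit}
Let $P\in\R^{N\times D}$ have orthonormal columns and let $P^T\vec r=0$. Let $W=\diag(w_1,\dots,w_N)$, where each $t\,w_i$ has the $\chi^2_t$ distribution, and let $\vec u$ minimize $\vec u^TW\vec u$ over $\vec r+\operatorname{range}(P)$.
\begin{enumerate}
\item[(i)] If $t\ge8$, then for any joint distribution of the weights,
\[
\Ex\norm{\vec u}_2^2\le\Big(1+\frac{7D^{4/t}}{t-4}\Big)\norm{\vec r}_2^2 .
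\]
\item[(ii)] If $t\ge5$ and the weights are independent, then $\Ex\norm{\vec u}_2^2\le\frac{t}{t-4}\norm{\vec r}_2^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $w$ for a generic weight. We use the moments
\[
\Ex w=1,\qquad \Ex w^2=1+\frac2t,\qquad \Ex w^{-1}=\frac t{t-2},\qquad \Ex w^{-2}=\frac{t^2}{(t-2)(t-4)} .
\]

(i) Let $G=P^TWP$. Then $\vec u=\vec r-P\vec c$ with $\vec c=G^{-1}P^TW\vec r$, and $\norm{\vec u}_2^2=\norm{\vec r}_2^2+\norm{\vec c}_2^2$. The matrix $H=W^{1/2}PG^{-1}P^TW^{1/2}$ is an orthogonal projector, and $HW^{-1/2}\vec r=0$. Thus
\[
\vec c^TG\vec c=\norm{HW^{1/2}\vec r}_2^2=\norm{HW^{-1/2}(W-I)\vec r}_2^2 ,
\]
and consequently
\begin{equation}\label{eq:excess}
\norm{\vec u}_2^2-\norm{\vec r}_2^2\le\norm{G^{-1}}_2\,\min\Big\{\vec r^TW\vec r,\ \sum_i r_i^2\,\frac{(w_i-1)^2}{w_i}\Big\}.
\end{equation}

To bound $\norm{G^{-1}}_2$, put $p=t/4\ge2$ and $\ell_i=\norm{P^T\e_i}_2^2$. The $\ell_i$ are deterministic and sum to $D$. If $\vec z$ is a unit eigenvector for the smallest eigenvalue of $G$, then the numbers $(P\vec z)_i^2\le\ell_i$ sum to one, and Jensen's inequality gives
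\[
\norm{G^{-1}}_2^p=\Big(\sum_i(P\vec z)_i^2\,w_i\Big)^{-p}\le\sum_i\ell_i\,w_i^{-p}.
\]
Moreover, $\Ex w^{-p}=(2p)^p\,\Gamma(p)/\Gamma(2p)\le2^p$, because $\Gamma(2p)/\Gamma(p)$ is the $p$th moment of a gamma variable with mean $p$ and so is at least $p^p$. We obtain
\begin{equation}\label{eq:gram}
\Ex\norm{G^{-1}}_2^{t/4}\le 2^{t/4}D,\qquad\text{and hence}\qquad\big(\Ex\norm{G^{-1}}_2^2\big)^{1/2}\le2D^{4/t}.
\end{equation}
Expanding the fourth power gives
\[
\Ex\,\frac{(w-1)^4}{w^2}=\frac{12t+16}{t(t-2)(t-4)}\le\frac{12}{(t-4)^2}.
\]
By Minkowski's inequality, the sum in~\eqref{eq:excess} has $L^2$ norm at most $\sqrt{12}\,\norm{\vec r}_2^2/(t-4)$. The claim follows from the Cauchy--Schwarz inequality and $2\sqrt{12}<7$.

(ii) Fix $i$ and condition on all weights except $w_i$. We claim that $\phi(w_i):=w_i^2u_i^2$ is nondecreasing. If $P^T\e_i=0$, then $u_i=r_i$ and this is clear. Otherwise, consider the minimum of $\sum_{j\ne i}w_jv_j^2$ over all $\vec v\in\vec r+\operatorname{range}(P)$ with $v_i=y$. It is a nonnegative polynomial of degree at most two in $y$, so it equals $\alpha(y-y_0)^2$ plus a constant, with $\alpha\ge0$. Hence $u_i=\alpha y_0/(\alpha+w_i)$, which proves the claim.

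With $c_0=(t-4)/t$ we have $\Ex[(w_i-c_0)w_i^{-2}]=0$. Therefore, conditionally on the other weights,
\[
\Ex\big[(w_i-c_0)u_i^2\big]=\Ex\big[(w_i-c_0)\,w_i^{-2}\,(\phi(w_i)-\phi(c_0))\big]\ge0 .
\]
Removing the conditioning and summing over $i$ gives
$c_0\,\Ex\norm{\vec u}_2^2\le\Ex[\vec u^TW\vec u]\le\Ex[\vec r^TW\vec r]=\norm{\vec r}_2^2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times n}$ be symmetric, let $f$ be any real function on $\sigma(A)$, and let $\widehat\psi$ be the output of Algorithm~\ref{alg:joint}. In both of the following cases, $\Ex[\widehat\psi]=\trace(f(A))$.
\begin{enumerate}
\item[(i)] If $s_1\ge2$ and $s_2\ge8$, then for every $0\le k\le s_1-2$,
\begin{equation}\label{eq:main}
\Var[\widehat\psi]\le\frac2{s_3}\cdot\frac{s_1-1}{s_1-k-1}\cdot\Big(1+\frac{7(2m+1)^{4/s_2}}{s_2-4}\Big)\,\tau_k^2 .
\end{equation}
\item[(ii)] If $s_1=0$ and $s_2\ge5$, then, regardless of $m$,
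\[
\Var[\widehat\psi]\le\frac2{s_3}\cdot\frac{s_2}{s_2-4}\,\tau_0^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:identity},
\begin{equation}\label{eq:errorhat}
\widehat\psi-\trace(f(A))=\trace^H_{s_3}(\Pi R\Pi)-\trace(\Pi R\Pi).
\end{equation}
Given $\X$ and $\Y$, the right-hand side has mean zero and variance $\frac2{s_3}\norm{\Pi R\Pi}_F^2\le\frac2{s_3}\norm{R\Pi}_F^2$. It remains to bound $\Ex\norm{R\Pi}_F^2$.

Condition on $\X$ and let $\pi_i=\norm{\Pi\e_i}_2^2$. We may assume $\Pi\ne0$. Indices with $\pi_i=0$ contribute nothing below, and we discard them. The $i$th row of $\Pi\Y$ has distribution $\mathcal N(0,\pi_iI_{s_2})$, so
\[
w_i:=\frac{\norm{\e_i^T\Pi\Y}_2^2}{s_2\pi_i}
\]
satisfies $s_2w_i\sim\chi^2_{s_2}$. For every function $g$,
\[
\norm{g(A)\Pi}_F^2=\sum_i\pi_i\,g(\lambda_i)^2,\qquad
\frac1{s_2}\norm{g(A)\Pi\Y}_F^2=\sum_iw_i\,\pi_i\,g(\lambda_i)^2 .
\]
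The vectors $\big(\sqrt{\pi_i}\,(f-q)(\lambda_i)\big)_i$, for $q\in\poly_{2m}$, form an affine space of dimension $D\le2m+1$. Its shortest element $\vec r$ has norm $\Delta(\Pi)$. The element $\vec u$ corresponding to $\widehat q$ minimizes $\vec u^TW\vec u$ and has norm $\norm{R\Pi}_F$. We are thus in the setting of Lemma~\ref{lem:fit} with $t=s_2$. Part~(i) of that lemma, followed by Lemma~\ref{lem:deflation}, gives~\eqref{eq:main}.

If $s_1=0$, then $\Pi=I$, the weights are independent, and $\Delta(I)=\tau_0$. Lemma~\ref{lem:fit}(ii) then gives the second bound.
\end{proof}

Let $d_m=\max\{18,\lceil4\log_2(2m+1)\rceil\}$, so that $d_m=18$ for $m\le10$. For $s_2\ge d_m$, the factor in parentheses in~\eqref{eq:main} is at most $2$.

\begin{corollary}\label{cor:bounds}
Let $k\ge1$ and $(s_1,s_2,s_3)=(2k+1,d_m,4k)$, for a budget of $8k+2+d_m$. Then $\Var[\widehat\psi]\le 2\tau_k^2/k$. In particular:
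\begin{enumerate}
\item[(i)] If $f$ is defined on a set $K$ that contains all but at most $k$ eigenvalues of $A$, counted with multiplicity, then
\[
\Var[\widehat\psi]\le\frac{2n}k\,E_{2m}(f,K)^2 .
\]
\item[(ii)] We have $\Var[\widehat\psi]\le\frac1{2k^2}\min_{q\in\poly_{2m}}\norm{f(A)-q(A)}_*^2$. Under the sign condition, this is at most $\frac1{2k^2}\abs{\trace(f(A))-\psi_m^{GL}}^2$.
\end{enumerate}
Furthermore, if $k+\log(2m+1)=o(s)$, then a budget $s$ can be split so that, uniformly in $A$ and $f$,
\begin{equation}\label{eq:sharp}
\Var[\widehat\psi]\le\frac{2+o(1)}{s}\,\tau_k^2 .
\end{equation}
\end{corollary}
\begin{proof}
The first bound is~\eqref{eq:main}, and (i) follows from~\eqref{eq:trimmed}. For (ii), as in~\cite{MMMW}, if $\sigma_k$ is the $k$th largest singular value of $B$ (zero if $k>n$), then
\[
\tail_k(B)^2\le\sigma_k(\norm B_*-k\sigma_k)\le\norm B_*^2/(4k).
\]
Under the sign condition, $\norm M_*=\abs{\trace(M)}$ and~\eqref{eq:hermite} applies. For~\eqref{eq:sharp}, put $\epsilon^2=(k+\log(2m+1))/s$, $s_1=s_2=\lceil\epsilon s\rceil$, and $s_3=s-3s_1$. Then $k/s_1$, $\log(2m+1)/s_2$, and $1/s_2$ are all at most $\epsilon\to0$, and $s_3/s\to1$.
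\end{proof}

With $K=[a,b]$, part~(i) replaces both $\max\abs{\eta_m}$ and $E_{2m-1}$ in~\eqref{eq:old} by the smaller quantity $E_{2m}$, and it drops the sign condition. If $f$ is analytic and bounded in a Bernstein ellipse of parameter $\rho$, the standard deviation is thus $O(\sqrt{n/k}\,\rho^{-2m})$ for every spectrum in $[a,b]$. This is the rate anticipated in~\cite{RSV} for well spread Ritz values. In addition, $K$ may omit any $k$ eigenvalues, and the algorithm need not know $K$. For $f=\log$, for instance, $\rho$ is determined by the condition number that remains after $k$ extreme eigenvalues are removed.

\begin{example}\label{ex:joint}
The two minimizations in~\eqref{eq:tau} cannot be carried out one after the other, even if each is done exactly. Let $f(x)=e^x$, and let $A$ have distinct eigenvalues $y_0<\dots<y_{2m+1}$ with multiplicities $n_0=1$ and $n_j=N\ge2$ for $j\ge1$. Then $\tau_1=0$, so \texttt{GLJoint} with $(s_1,s_2,s_3)=(3,8,1)$ is exact almost surely.

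The residuals $r_j=(f-q)(y_j)$, $q\in\poly_{2m}$, are characterized by a single equation $\sum_jv_jr_j=f[y_0,\dots,y_{2m+1}]\ne0$, where the $v_j\neq0$ are the weights of the divided difference. The best polynomial in the Frobenius norm therefore has $r_j$ proportional to $v_j/n_j$, and it leaves a remainder of full rank. In the other order, deflating fewer than $N$ dominant eigenvectors of $f(A)$ leaves all $2m+2$ distinct eigenvalues, so no polynomial removes what is left.
\end{example}

The same quantity $\tau_k$ also controls the tails of the error.

\begin{theorem}\label{thm:tail}
Let $k\ge0$, $\delta\in(0,1)$, and $x=\log(8/\delta)$. If $s_1\ge8k+16x$, $s_2\ge4\log(2m+1)+4x$, and $s_3\ge4x$, then with probability at least $1-\delta$,
\[
\abs{\widehat\psi-\trace(f(A))}\le52\sqrt{x/s_3}\;\tau_k .
\]
\end{theorem}
\begin{proof}
Cortinovis and Kressner~\cite{CK} prove, for symmetric $B\ne0$, that
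\[
\Pr\big(\abs{\trace^H_t(B)-\trace(B)}\ge\epsilon\big)\le2\exp\Big(-\frac{t\epsilon^2}{4\norm B_F^2+4\epsilon\norm B_2}\Big).
\]
Hence, if $t\ge4x$, then with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:ck}
\abs{\trace^H_t(B)-\trace(B)}\le4\sqrt{x/t}\,\norm B_F .
\end{equation}
For positive semidefinite $B$, we may replace $\norm B_F$ by $\trace(B)$.

In~\eqref{eq:structural}, the bound~\eqref{eq:ck} with $B=B_2^TB_2$ gives $\norm{B_2\X_2}_F^2\le2s_1\tau_k^2$. If $S\neq\emptyset$, then with probability at least $1-e^{-x}$ the smallest singular value of $\X_1$ is at least $\sqrt{s_1}-\sqrt k-\sqrt{2x}\ge\sqrt{s_1}/2$~\cite[Theorem~II.13]{DS}. Thus $\Delta(\Pi)^2\le9\tau_k^2$.

Next, condition on $\X$. By~\eqref{eq:gram} and Markov's inequality, $\norm{G^{-1}}_2\le2e$ except with probability $(2m+1)e^{-s_2/4}\le e^{-x}$. If $q$ attains $\Delta(\Pi)$, then $\vec r^TW\vec r$ is Hutchinson's estimator for $\Pi(f(A)-q(A))^2\Pi$, so~\eqref{eq:ck} gives $\vec r^TW\vec r\le3\Delta(\Pi)^2$. By~\eqref{eq:excess},
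\[
\norm{R\Pi}_F^2\le(1+6e)\,\Delta(\Pi)^2\le(13\tau_k)^2 .
\]
Finally, apply~\eqref{eq:ck} to~\eqref{eq:errorhat}. The five exceptional events have total probability at most $8e^{-x}=\delta$.
\end{proof}

\subsection{Implementation aspects}\label{subsec:implementation}
The matrix $\Q$ has up to $(2m+2)s_1$ columns, but $R\Q$ does not require that many products with $f(A)$. Indeed, $R\X$ is a combination of the blocks formed in line~3, and $RA^j\X=A^j(R\X)$. Only $Rf(A)\X$ needs $s_1$ further products with $f(A)$. The correction therefore uses $s=2s_1+s_2+s_3$ products with $f(A)$ and at most $2m(3s_1+s_2+s_3)\le3ms$ products with $A$. For comparison, $s$ products with $M$ in~\cite{RSV} cost $s$ products with a matrix function and $2ms$ products with $A$. Our dense linear algebra takes $O(nm^2s^2)$ operations, against $O(ns^2)$ for \texttt{XTrace}.

Products with $f(A)$ can be avoided altogether. Let $\widetilde f\in\poly_d$ satisfy $\abs{f-\widetilde f}\le\epsilon$ on $\sigma(A)$. The algorithm applied to $\widetilde f$ uses at most $(d+3m)s$ products with $A$ after the global Lanczos phase. Its bias is at most $n\epsilon$, and the variance bounds of Theorem~\ref{thm:main} hold with $\tau_k+\sqrt n\,\epsilon$ in place of $\tau_k$.

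\section{Comparison with other trace estimators}\label{sec:comparison}

\subsection{The Hermite corrections}
We now compare \texttt{GLJoint} with the actual variances of the methods in~\cite{RSV}, taken with Gaussian test vectors and exact products with $M$. As in that paper, a budget $s_0$ means $s_0$ test vectors for \texttt{GLHutch} and \texttt{GLXNysTrace}, and $s_0/2$ for \texttt{GLXTrace}.

Under the sign condition we may change the sign of $f$ so that $M$ is positive semidefinite. With $N$ test vectors $\x_i$, the error of each method then has the form
\begin{equation}\label{eq:loo}
\mathcal E=\frac1N\sum_{i=1}^N\big(\x_i^TR_i\x_i-\trace(R_i)\big).
\end{equation}
Here $R_i=M$ for \texttt{GLHutch}, $R_i=\Pi_iM\Pi_i$ for \texttt{GLXTrace}, and $R_i=M^{1/2}\Pi_iM^{1/2}$ for \texttt{GLXNysTrace}. The matrix $\Pi_i$ is the orthogonal projector onto the complement of the vectors $M\x_j$, respectively $M^{1/2}\x_j$, with $j\ne i$.

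\begin{theorem}\label{thm:dominate}
Assume the sign condition. With budget $s_0$, each of \texttt{GLHutch}, \texttt{GLXTrace}, and \texttt{GLXNysTrace} has variance at least
\begin{equation}\label{eq:lower}
\frac2{s_0}\tail_{2s_0}(M)^2 .
\end{equation}
With budget $12s_0+2+d_m$, \texttt{GLJoint} has variance at most $\frac2{s_0}\tau_{2s_0}^2$, which does not exceed~\eqref{eq:lower}.
\end{theorem}
\begin{proof}
We use H\'ajek's projection~\cite{Hajek}. The matrix $R_i$ is independent of $\x_i$, and $\bar R=\Ex R_i$ does not depend on $i$. Given $\x_i$, every term $j\ne i$ in~\eqref{eq:loo} has mean zero, as one sees by integrating over $\x_j$ first. Hence
\[
\Ex[\mathcal E\mid\x_i]=\frac1N\big(\x_i^T\bar R\x_i-\trace(\bar R)\big).
\]
These are the projections of $\mathcal E$ onto mutually orthogonal subspaces of $L^2$, namely the centered functions of each $\x_i$. Bessel's inequality gives $\Var[\mathcal E]\ge\frac2N\norm{\bar R}_F^2$. This settles \texttt{GLHutch}.

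For the other two methods, work in a basis where $M=\diag(\mu_1,\dots,\mu_n)$, and put $\bar\pi_j=\Ex[(\Pi_1)_{jj}]\in[0,1]$. Then $\sum_j(1-\bar\pi_j)\le N-1$. For \texttt{GLXNysTrace}, $\bar R_{jj}=\mu_j\bar\pi_j$. For \texttt{GLXTrace},
\[
\bar R_{jj}=\sum_l\mu_l\,\Ex[(\Pi_1)_{jl}^2]\ge\mu_j\bar\pi_j^2 .
\]
In both cases $\bar R_{jj}\ge\mu_j\bar\pi_j^{\,c}$, where $c=s_0/N\in\{1,2\}$. The numbers $a_j=1-\bar\pi_j^{\,2c}$ lie in $[0,1]$, and their sum is at most $2c(N-1)\le2s_0$. So $\sum_ja_j\mu_j^2$ is at most the sum of the $2s_0$ largest $\mu_j^2$, and
\[
\norm{\bar R}_F^2\ge\sum_j(1-a_j)\mu_j^2\ge\tail_{2s_0}(M)^2 .
\]
The last assertion is~\eqref{eq:main} with $k=2s_0$ and $(s_1,s_2,s_3)=(4s_0+1,d_m,4s_0)$, together with $h_m\in\poly_{2m}$.
\end{proof}

The bound~\eqref{eq:lower} accounts for one direction of an empirical observation in~\cite{RSV}. The low-rank corrections can improve much on \texttt{GLHutch} only if the $2s_0$ leading eigenvalues of $M$ carry most of its Frobenius norm.

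The gap in Theorem~\ref{thm:dominate} can be large even for $f(x)=e^x$. It is enough to add a small fraction of outliers to a Chebyshev spectrum.

\begin{proposition}\label{prop:separation}
Let $f(x)=e^x$, $m\ge2$, $s_0\ge1$, $0<\vartheta\le\frac12$, and $y=\cosh\vartheta$. There is a symmetric matrix of order $n\ge\frac12s_0e^{2m\vartheta}$, with spectrum in $[-1,y]$, for which each of the three Hermite corrections with budget $s_0$ has variance at least
\[
\Big(10^{-6}\,\vartheta^2e^{-m\vartheta^2}\,\frac n{s_0}\Big)\cdot\frac{2n}{s_0}\,E_{2m-1}(f,[-1,y])^2 .
\]
\end{proposition}
\begin{proof}
Let $C_j$ be the Chebyshev polynomials of the first kind, so that $C_j(y)=\cosh(j\vartheta)$. Define
\[
\kappa(x)=1+2\sum_{j=1}^{m-1}C_j(y)C_j(x),\qquad \kappa_0=\kappa(y).
\]
Then $\kappa_0\ge2m-1$, and
\begin{equation}\label{eq:kappa}
\tfrac12e^{2m\vartheta-1}\le\kappa_0\le2\sum_{j=0}^{m-1}e^{2j\vartheta}\le\frac{e^{2m\vartheta}}\vartheta\le\frac{4C_m(y)^2}\vartheta .
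\end{equation}
Put $n_0=3s_0$ and $n_1=\lceil n_0\kappa_0\rceil$. Let the spectrum of $A$ consist of the $n_1$ zeros $x_i$ of $C_{n_1}$, together with $y$ repeated $n_0$ times. Then $n_0\kappa_0\le n\le2n_0\kappa_0$, which gives the stated lower bound on $n$.

We compute $\omega$ by the classical formula for adding a point mass to a measure~\cite{Uvarov}. Gauss--Chebyshev quadrature gives, for $q\in\poly_{m-1}$,
\[
\sum_iC_m(x_i)q(x_i)=0,\qquad\sum_i\kappa(x_i)q(x_i)=n_1q(y).
\]
With $\epsilon=n_0/n_1\le1/\kappa_0$, define
\[
\Omega=C_m-\frac{\epsilon\,C_m(y)}{1+\epsilon\kappa_0}\,\kappa,\qquad\text{so that}\qquad\Omega(y)=\frac{C_m(y)}{1+\epsilon\kappa_0}\ge\frac{C_m(y)}2 .
\]
Then $\sum_i\Omega(x_i)q(x_i)+n_0\Omega(y)q(y)=0$ for all $q\in\poly_{m-1}$, so $\omega=2^{1-m}\Omega$. By~\eqref{eq:kappa}, $\Omega(y)^2\ge\vartheta\kappa_0/16\ge\vartheta n/(96s_0)$.

The Hermite remainder formula gives
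\[
\eta_m(y)\ge\frac{e^{-1}\,4^{1-m}\,\Omega(y)^2}{(2m)!}.
\]
On the other hand, interpolation at $2m$ Chebyshev points and the inequality $(1+y)/2=\cosh^2(\vartheta/2)\le e^{\vartheta^2/4}$ give
\[
E:=E_{2m-1}(f,[-1,y])\le\frac{2e^y}{(2m)!}\Big(\frac{1+y}4\Big)^{2m}\le\frac{2e^y\,4^{-m}e^{m\vartheta^2/2}}{(2m)!}.
\]
Since $2e^{-1-y}\ge1/5$, we obtain $\eta_m(y)\ge\vartheta e^{-m\vartheta^2/2}\,nE/(480s_0)$. This eigenvalue of $M$ has multiplicity at least $3s_0$, so~\eqref{eq:lower} is at least $2\eta_m(y)^2$, and the claim follows.
\end{proof}

With the budget of Theorem~\ref{thm:dominate}, \texttt{GLJoint} has variance at most $2nE^2/s_0$. The factor in parentheses in Proposition~\ref{prop:separation} is therefore a lower bound for the ratio of the variances. For $\vartheta=\frac12$, the interval is fixed and the ratio is at least a constant times $e^{3m/4}$. For $\vartheta=m^{-1/2}$ and $m\ge4$, it is at least a constant times $(n/s_0)/\log^2(n/s_0)$. In particular, Corollary~\ref{cor:bounds}(i) could not have been obtained by a better analysis of the Hermite remainder.

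\subsection{General estimators}
Finally, we show that the form of~\eqref{eq:sharp} cannot be improved. An \emph{$s$-query estimator} is a possibly randomized algorithm that receives the moments $\trace(A^j)$, $0\le j\le2m$, which determine $T_m$ and $\beta_{m+1}$. It then chooses $s$ vectors $\x$ adaptively, and for each of them receives $\varphi(A)\x$ for \emph{all} functions $\varphi$. This class contains \texttt{GLJoint} and the Hermite corrections with budget $s$. It does not contain methods that also inspect the sparsity pattern of $A$, such as probing.

We use randomly rotated matrices with common eigenvalues and different multiplicities, a device taken from Chewi et al.~\cite{Chewi} and Derezi\'nski, Epperly, and Meyer~\cite{DEM}.

\begin{lemma}\label{lem:simulation}
Fix distinct numbers $y_0,\dots,y_J$. Let $A$ have these eigenvalues with multiplicities $n_0,\dots,n_J\ge s$, and a Haar distributed eigenvector matrix. Let $\xi=(\xi_{jl})$, $0\le j\le J$, $1\le l\le s$, have independent entries $\xi_{jl}\sim\chi^2_{n_j-l+1}$. Then the output of an $s$-query estimator can be simulated from $\xi$ by a randomized procedure that depends on the multiplicities only through the given moments.
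\end{lemma}
\begin{proof}
Fix the random seed of the estimator. An answer to a query $\x$ is equivalent to the list of its projections $(\vec v_0,\dots,\vec v_J)$ onto the eigenspaces $H_j$. Let $\mathcal W$ be the span of all earlier answers. The projections of vectors in $\mathcal W$ are known, so we may assume that each query is a unit vector in $\mathcal W^\perp$.

We argue by induction that, given the history before query $l$, the spaces $H_j\cap\mathcal W^\perp$ form a uniformly distributed orthogonal decomposition of $\mathcal W^\perp$ with dimensions $n_j-l+1$. This holds for $l=1$. If it holds for $l$, then $(\norm{\vec v_j}_2^2)_j$ is distributed as $(\xi_{jl}/\sum_i\xi_{il})_j$, and all $\vec v_j$ are nonzero almost surely.

The orthogonal maps of $\mathcal W^\perp$ that fix $\x$ preserve the law of the decomposition. They act transitively on the orthogonal families with sum $\x$ and prescribed norms. Given the norms, the answer therefore has the unique invariant law, which can be sampled without knowing the $n_j$. Likewise, the orthogonal maps that fix every $\vec v_j$ preserve the conditional law given the answer, and they act transitively on the decompositions consistent with it. This completes the induction.
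\end{proof}

\begin{proposition}\label{prop:sharp}
Let $f$ be continuous on $[a,b]$ and not in $\poly_{2m}$. Suppose that an $s$-query estimator has mean squared error at most $\gamma\,\tau_k^2$, with $\gamma<\infty$, for all symmetric matrices of all orders with spectrum in $[a,b]$. Then $k\le s$ and $\gamma\ge2/s$.
\end{proposition}
\begin{proof}
Let $J=2m+1$ and $v_j=(-1)^j\binom Jj$. There are equispaced points $y_0<\dots<y_J$ in $[a,b]$ with $F:=\sum_jv_jf(y_j)\ne0$. Otherwise $f$ would agree with a single element of $\poly_{2m}$ on all sufficiently fine dyadic grids, and hence everywhere.

For an integer $\theta$, let $A_\theta$ be as in Lemma~\ref{lem:simulation}, with multiplicities $n_j+\theta v_j$. Its moments up to degree $2m$ do not depend on $\theta$, while $\trace(f(A_\theta))=\trace(f(A_0))+\theta F$. Write $p_\theta$ for the corresponding density of $\xi$.

Suppose first that $k\ge s+1$. Take $n_0=s$, $n_j=s+2^J$ for $j\ge1$, and $\theta\in\{0,1\}$. Then $\tau_k=0$ for both matrices, so the estimator is almost surely exact on both. This is impossible, because their traces differ and $p_0$, $p_1$ are positive on the same set.

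For the bound on $\gamma$, we use a discrete version of the van Trees argument~\cite{GL}. Take all $n_j=N\to\infty$, and put $\mathcal I=\sum_jv_j^2/N$ and $\Theta=\lceil N^{3/4}\rceil$. Draw $\theta\in\{0,\dots,\Theta\}$ with probabilities $a_\theta=\frac2\Theta\sin^2(\pi\theta/\Theta)$. As in Example~\ref{ex:joint}, the residuals satisfy a single linear equation, so uniformly in $\theta$,
\begin{equation}\label{eq:tau0}
\tau_k^2\le\tau_0^2=\frac{F^2}{\sum_jv_j^2/(N+\theta v_j)}=(1+o(1))\frac{F^2}{\mathcal I}.
\end{equation}
Gamma densities with equal scale and shapes $z\pm h$ have Hellinger affinity
\[
\frac{\Gamma(z)}{\sqrt{\Gamma(z-h)\Gamma(z+h)}}=\exp\Big(-(1+o(1))\frac{h^2}{2z}\Big),\qquad z\to\infty .
\]
Here $h=v_j/4$ and $z\sim N/2$. Also, $\sum_\theta\sqrt{a_\theta a_{\theta+1}}=\cos(\pi/\Theta)=1-o(1/N)$.

Let $\nu$ and $\nu'$ be the laws of $(\theta,\xi,\zeta)$ and $(\theta-1,\xi,\zeta)$, where $\zeta$ is the independent randomness of the simulation. Their affinity is
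\[
\varrho=\sum_\theta\sqrt{a_\theta a_{\theta+1}}\int\sqrt{p_\theta\,p_{\theta+1}}=1-(1+o(1))\frac{s\mathcal I}{16}.
\]
Subtracting $\trace(f(A_0))$ from the output and dividing by $F$ gives an estimate $\widehat\theta(\xi,\zeta)$. The function $\widehat\theta-\theta$ has the same variance $V$ under $\nu$ and $\nu'$, and its two means differ by one. Let $U$ be this function minus the midpoint of the two means. The Cauchy--Schwarz inequality gives
\[
1=\Big(\int U\,(\mathrm d\nu'-\mathrm d\nu)\Big)^2
\le\int U^2\big(\sqrt{\mathrm d\nu'}+\sqrt{\mathrm d\nu}\big)^2\int\big(\sqrt{\mathrm d\nu'}-\sqrt{\mathrm d\nu}\big)^2
\le8\big(V+\tfrac14\big)(1-\varrho).
\]
The average mean squared error is therefore at least $F^2V\ge(2-o(1))F^2/(s\mathcal I)$. Comparison with~\eqref{eq:tau0} gives $\gamma\ge2/s$.
\end{proof}

\section*{Conclusions}
The error of full-size global Lanczos can be corrected with a variance governed by the best approximation of $f(A)$ by a polynomial in $A$ plus a matrix of low rank. This holds for every symmetric matrix and every function. Among estimators based on the Lanczos coefficients and on matrix-vector products, the admissible rank is optimal up to a constant factor once the budget exceeds a multiple of $\log(2m)$, and the constant $2$ in~\eqref{eq:sharp} is optimal.

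Our comparisons count matrix-vector products and assume Gaussian test vectors and exact arithmetic. We have not tested the method numerically, and its larger orthogonalization cost may matter in running time. We also do not know whether the logarithmic dependence on $m$, which is absent when there is no deflation, can be removed in general.

\end{document}
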